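# The Lifetime of Reasoning Diversity: A Sharp Decay Law for Every Bounded Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diversity Decay Theorem of Ruiz Luyten and van der Schaar (2026) describes qualitatively how STaR, GRPO and DPO lose diversity when the entropy bonus is small. Working in their mini-batch diffusion model, we prove a quantitative theorem for every bounded score and every entropy weight. Let $\varepsilon$ be the entropy weight, $\gamma$ the ratio of step size to batch size, and $\omega$ the largest score advantage given to a rarer correct trace. The expected time until at most $k$ correct traces survive is at most

$$\exp\Big\{\frac2\gamma\Big(\varepsilon\log\frac{k+1}{k}+\frac{\omega}{k+1}\Big)\Big\}$$

times an explicit polynomial factor. The bound does not depend on the number of traces, and its exponent is optimal. We also obtain (i) the exact exponents for GRPO and DPO, and the small-$\varepsilon$ exponent for STaR; (ii) the order and time scales in which traces disappear under a creativity kernel; and (iii) the sharp rate of batch growth that preserves diversity forever.

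## 1 Introduction

**Diversity decay as a dynamical question.** Post-training tends to concentrate a language model on a few of its correct solutions. Ruiz Luyten and van der Schaar (2026) model this as a replicator flow on the simplex of traces, perturbed by Wright–Fisher noise from mini-batches. Their Diversity Decay Theorem (Theorem 4.1 there) identifies three modes. STaR amplifies its leading trace, GRPO drifts until it fixates, and DPO equalizes the correct traces. Their remedy, Distributional Creative Reasoning (DCR), adds entropy and a similarity kernel, and its noiseless flow converges to a diverse policy.

**Why time scales matter.** That theorem covers three algorithms, assumes weak regularization and gives no collapse times. It therefore cannot say how much diversity is left after a given amount of training, or whether a stronger regularizer withstands the noise.

**The central question.** We ask:

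> *Under mini-batch noise,*
> 1. *how many correct traces can any objective keep alive until time $t$,*
> 2. *how close do the standard algorithms come to this limit, and*
> 3. *what is needed to keep traces alive indefinitely?*

**Our answer: a logarithmic decay law.** At a fixed noise level, every bounded score eventually collapses the policy onto one trace, whatever the entropy weight. At a late time $t$, at most about $1+2(\varepsilon+\omega)/(\gamma\log t)$ correct traces remain, however many there were initially.

**Contributions.**

1. **A universal bound.** Theorem 4.1 bounds the time to reach $k$ survivors for all bounded scores, including history-dependent ones. It is non-asymptotic and dimension-free, and its exponent is optimal.
2. **Rates for the three modes.** Theorem 4.2 gives matching upper and lower exponents for GRPO and DPO at every $\varepsilon>0$. For STaR the two exponents match as $\varepsilon\to0$.
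3. **DCR under noise.** Theorem 5.1 shows that the diverse equilibrium is only metastable. Noise deletes traces one at a time, in greedy order.
4. **A sharp remedy.** Theorem 6.1 finds the critical constant for logarithmic batch growth.

**Road-map.** Section 2 reviews earlier work and Section 3 sets up the model. Sections 4–6 state the results, and Section 7 lists predictions. All proofs are in Appendices A–F.

## 2 Related Work

**Collapse in reasoning models.** The model and the three score fields are due to Ruiz Luyten and van der Schaar (2026), the closest earlier work. Sinha et al. (2026) and Lochab et al. (2026) study the self-reinforcement of frequent outcomes under softmax gradients. Huang et al. (2026) show concentration on one strategy for GRPO-type methods, and show that divergence penalties fail when reward gaps are large. Hwang and Hwang (2026) locate stability thresholds for exploration in expected-gradient flows of self-consistency training. Our question is how long a stable diverse policy survives sampling noise.

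**Extinction under resampling.** Without selection, extinction times are well understood (Baxter et al., 2007; Coron et al., 2017). Their boundedness in the number of types reflects the behavior of Kingman's (1982) coalescent. Suresh et al. (2024) bound the number of surviving symbols in recursive training. González Casanova and Smadi (2019) prove finite-time fixation under bounded frequency-dependent selection. That result gives no rate, and it does not cover the unbounded entropic fitness $-\varepsilon\log p_i$. Roitershtein et al. (2019) study extinction scenarios for multinomial Wright–Fisher chains.

**Delaying extinction.** For two alleles, the slowing of fixation by balancing selection goes back to Robertson (1962). Fischer et al. (2015) maintain a two-allele polymorphism by bang-bang control, and our extremal score is a multi-type analogue of theirs. We use classical tools: Green functions of one-dimensional diffusions (Karlin and Taylor, 1981) and the small-noise theory of Freidlin and Wentzell (2012). Section 6 parallels logarithmic cooling in simulated annealing (Hajek, 1988).

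**What this paper adds.** The main step is a comparison that reduces any number of traces, under arbitrary feedback, to one dimension with no loss in the exponent (Lemma A.3). It needs no potential function. The same comparison shows that GRPO and DPO discard all incorrect traces first, without the slope conditions on $\varepsilon$ used in the convergence theorems of Ruiz Luyten and van der Schaar.

## 3 Training Under Mini-Batch Noise

### 3.1 Learning Dynamics

A policy is a probability vector $p$ on $S<\infty$ traces, with entropy $H[p]$. It evolves by

$$dp_i=p_i\big(\phi_i-\langle p,\phi\rangle-\varepsilon(\log p_i+H[p])\big)dt+\sqrt{\gamma_t}\Big(\sqrt{p_i}\,dW_i-p_i\sum_j\sqrt{p_j}\,dW_j\Big).\tag{1}$$

Here $\varepsilon\ge0$ and the $W_i$ are independent Brownian motions. With $\gamma_t\equiv\gamma=\eta/B$, for step size $\eta$ and batch size $B$, this is the diffusion of Ruiz Luyten and van der Schaar (2026, Appendix H). We call its noiseless version *the flow*.

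The scores $\phi_i$ and the noise level $\gamma_t$ may be any bounded progressively measurable processes. Our results hold for every simplex-valued weak solution of (1).

### 3.2 Score Fields

Let $\mathcal C$ be the set of correct traces, $M=|\mathcal C|$ and $\rho=\sum_{i\in\mathcal C}p_i$. Up to a common additive term, which cancels in (1), the scores in that paper are:

| Method | $i\in\mathcal C$ | $i\notin\mathcal C$ |
|---|---|---|
| STaR | $p_i/\rho$ (zero if $\rho=0$) | $0$ |
| GRPO | $h(\rho)$ | $0$ |
| DPO | $\psi(p_i)$ | $-\psi(p_i)$ |

The function $h$ is continuous and positive on $[0,1]$, and $\psi(x)=(1+e^{-\nu\ell_0}x^\nu)^{-1}$ with $\nu>0$ and $\ell_0\in\mathbb R$.

DCR has the score $\phi=U-2\lambda\beta Kp+\beta_{\rm KL}\log p_{\rm base}$. Here $U$ is the utility, $K$ is a positive semidefinite kernel, $p_{\rm base}$ has full support, and the weights are nonnegative. Its entropy and KL weights are both included in $\varepsilon$.

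### 3.3 Counting Survivors

A trace is *alive* while its mass is positive. A trace that dies never returns (Lemma A.1). We write

$$N_t=\#\{i\in\mathcal C:p_i(t)>0\},\qquad T_k=\inf\{t:N_t\le k\}.$$

"With high probability" (w.h.p.) means with probability tending to one as $\gamma_t\equiv\gamma\to0$, all else being fixed.

## 4 Collapse Under Bounded Objectives

### 4.1 The Universal Diversity Decay Theorem

Two numbers $0\le\omega\le D$ summarize a score. We require that all alive $i,j\in\mathcal C$ satisfy

$$|\phi_i-\phi_j|\le D,\qquad\text{and}\qquad\phi_i-\phi_j\le\omega\ \text{ whenever }p_i\le p_j.\tag{2}$$

Thus $D$ is the range of the score and $\omega$ is its *rarity bonus*. The choice $\omega=D$ is always allowed. One can take $(D,\omega)=(1,0)$ for STaR, $(0,0)$ for GRPO and $(1,1)$ for DPO. Define

$$b_k^\star=\varepsilon\log\Big(1+\frac1k\Big)+\frac{\omega}{k+1},\qquad R=1+\frac{D+\varepsilon}{\gamma}.$$

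**Theorem 4.1 (Universal Diversity Decay, cf. Appendix B).** *Let $\mathcal C$ be any set of traces with positive initial mass. Suppose that (2) and $\gamma_t\ge\gamma>0$ hold up to a stopping time $\sigma\le\infty$.*

*(i) For every $S$, every initial policy and every $k\ge1$,*

$$\mathbb E[T_k\wedge\sigma]\le\frac{200R^2}{\gamma}\,e^{2b_k^\star/\gamma}.$$

*(ii) The exponent is optimal. For all $\varepsilon>0$, $\omega\ge0$, $k\ge1$ and $\delta>0$, there is a smooth score on $k+1$ correct traces that satisfies (2) with $D=\omega$ and for which $T_k\ge e^{2(b_k^\star-\delta)/\gamma}$ w.h.p., from any interior policy.*

**Corollary (Logarithmic decay).** *Let $\sigma=\infty$ and $\delta\in(0,1)$, and suppose $L=\log(\delta\gamma t/(200R^2))>0$. With probability at least $1-\delta$,*

$$N_t\le1+\frac{2(\varepsilon+\omega)}{\gamma L}.$$

*Proof.* Let $k$ be the least positive integer with $k\ge2(\varepsilon+\omega)/(\gamma L)$. Since $b_k^\star\le(\varepsilon+\omega)/k$, Markov's inequality gives $\mathbb P(T_k>t)\le\delta$. ∎

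Taking $\mathcal C$ to be the set of all traces shows that, at constant noise, (1) reaches a vertex in finite expected time. This holds for every $\varepsilon$, and it includes the full DCR objective. Entropy alone therefore does not keep the diffusion in the interior, contrary to a remark in Section 4.3 of Ruiz Luyten and van der Schaar (2026). Their ergodicity theorem concerns a different process, which is reflected at a positive floor.

### 4.2 Algorithm-Specific Lifetimes

**Theorem 4.2 (Decay Rates, cf. Appendices D and E).** *Fix an interior initial policy and $1\le k<M$.*

*(i) **STaR.** Suppose one correct trace $w$ is initially heavier than every other correct trace. There is $\varepsilon_0>0$, depending on the initial policy, such that for $0<\varepsilon\le\varepsilon_0$, w.h.p. the policy fixates on $w$ and*

$$\varepsilon e^{-1/\varepsilon-4\varepsilon}\le\frac\gamma2\log T_k\le\varepsilon e^{-1/\varepsilon+4\varepsilon}.$$

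*(ii) **GRPO.** For every $\varepsilon>0$, in probability as $\gamma\to0$,*

$$\frac\gamma2\log T_k\to\varepsilon\log\Big(1+\frac1k\Big).$$

*(iii) **DPO.** Let $\Psi(x)=\int_0^x\psi$. For every $\varepsilon>0$, in probability as $\gamma\to0$,*

$$\frac\gamma2\log T_k\to\varepsilon\log\Big(1+\frac1k\Big)+(k+1)\Psi\Big(\frac1{k+1}\Big)-k\Psi\Big(\frac1k\Big).$$

*In (ii) and (iii), w.h.p. all incorrect traces die before any correct trace does.*

GRPO attains the universal exponent for $\omega=0$, and DPO's exponent is strictly larger than GRPO's. For STaR the exponent is exponentially small in $1/\varepsilon$ and, to leading order, the same for all $k$.

**Scope Note.** These are theorems about the diffusion (1). We make no claim about finite-step training of a neural network, or about dynamics with an enforced floor. Theorem 4.2 is asymptotic at fixed $S$. A KL penalty enters Theorem 4.1 through $\varepsilon$ and through the range of $\beta_{\rm KL}\log p_{\rm base}$ on $\mathcal C$, which may be large.

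## 5 The Effect of the Diversity Energy on Extinction

Call $J=P+\varepsilon H$ a *concave objective* if $\varepsilon>0$, $\phi=\nabla P$ and $P(p)=P_0(p)+\sum_i\Psi(p_i)$, where:

- $P_0$ is a concave polynomial of degree at most two;
- $\Psi$ is concave, $C^1$ on $[0,1]$ and $C^2$ on $(0,1]$, with $x\Psi''(x)$ bounded.

Every DCR objective with $\varepsilon>0$ has this form. For a nonempty set $A$ of traces, let $\Delta_A$ be the face of policies supported in $A$, and let $J_A=\max_{\Delta_A}J$. For $|A|\ge2$, the cost of the cheapest deletion is

$$b(A)=J_A-\max_{i\in A}J_{A\setminus\{i\}}.$$

**Theorem 5.1 (Greedy Elimination, cf. Appendix C).** *Start a concave objective from an interior policy. W.h.p. the traces die one at a time, through supports $A_S\supset\dots\supset A_1$, and each $A_{n-1}$ maximizes $J_A$ among the subsets of $A_n$ of size $n-1$. The time $\tau_n$ spent with support $A_n$, $n\ge2$, satisfies $\frac\gamma2\log\tau_n-b(A_n)\to0$ in probability.*

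Two examples illustrate the theorem when all traces have unit utility.

1. **Kernel coverage.** With $K=I$, no KL term and $|A|=k+1$, we get $b(A)=\varepsilon\log(1+1/k)+\lambda\beta/(k(k+1))$. The kernel's contribution is of order $k^{-2}$, while the best bounded score contributes order $k^{-1}$.
2. **KL alone.** Here $J_A=1+\beta_{\rm KL}\log p_{\rm base}(A)$, so traces die in increasing order of base probability.

## 6 The Batch Schedule

Since no bounded score preserves diversity at constant noise, we let the noise decrease.

**Theorem 6.1 (Critical Batch Growth, cf. Appendix F).** *Let $\gamma_t=c/\log(t+t_0)$, with $c>0$ and $t_0>1$.*

*(i) If $c>2b_k^\star$, then $T_k<\infty$ almost surely for every score satisfying (2).*

*(ii) Start a concave objective in the relative interior of $\Delta_A$. If $c<2b(A)$, the probability that all of $A$ survives forever tends to one as $t_0\to\infty$.*

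The score in Theorem 4.1(ii) is a concave objective with $b(A)$ arbitrarily close to $b_k^\star$. So for $\varepsilon>0$, the critical growth rate of $B/\eta$ for keeping $k+1$ traces with the best score is exactly $(\log t)/(2b_k^\star)$.

## 7 Concluding Insights

In the mini-batch diffusion, a bounded objective determines how long diversity lasts and which traces are lost first. It cannot make diversity permanent at constant noise. Logarithmic growth of the batch size can.

### 7.1 Testable Predictions

1. **A GRPO staircase.** At time $e^{2s/\gamma}$, the number of correct survivors is w.h.p. $\min\{M,\lceil1/(e^{s/\varepsilon}-1)\rceil\}$, for $s>0$ away from the jumps.
2. **The last two solutions.** Under GRPO they coexist for time $4^{(1+o(1))\varepsilon B/\eta}$. Doubling the batch size and doubling the entropy weight have the same effect on this exponent.

## References

- G. Baxter, R. Blythe and A. McKane (2007). Exact solution of the multi-allelic diffusion model. arXiv:q-bio/0508045.
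- C. Coron, S. Méléard and D. Villemonais (2017). Perpetual integrals convergence and extinctions in population dynamics. arXiv:1704.08199.
- A. Fischer, I. Vázquez-García and V. Mustonen (2015). The value of monitoring to control evolving populations. arXiv:1406.6957.
- M. Freidlin and A. Wentzell (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.
- A. González Casanova and C. Smadi (2019). Multidimensional Λ-Wright–Fisher processes with general frequency-dependent selection. arXiv:1903.06406.
- B. Hajek (1988). Cooling schedules for optimal annealing. *Math. Oper. Res.* 13.
- Q. Huang, T. Xu and M. Li (2026). All work and no play makes Jack a dull boy: Understanding and preventing catastrophic strategy collapse in RLVR. arXiv:2610.02835.
- J. Hwang and U. Hwang (2026). When does exploration prevent collapse? arXiv:2611.01307.
- S. Karlin and H. Taylor (1981). *A Second Course in Stochastic Processes*. Academic Press.
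- J. Kingman (1982). The coalescent. *Stochastic Process. Appl.* 13.
- A. Lochab, B. Li and R. Zhang (2026). Uniform-correct policy optimization. arXiv:2605.00365.
- A. Robertson (1962). Selection for heterozygotes in small populations. *Genetics* 47.
- A. Roitershtein, R. Rastegar, R. Chapkin and I. Ivanov (2019). Extinction scenarios in evolutionary processes. arXiv:1911.11874.
- M. Ruiz Luyten and M. van der Schaar (2026). The reasoning–creativity trade-off: Toward creativity-driven problem solving. arXiv:2601.00747.
- A. Sinha, S. Elango and D. Liu (2026). Expected return causes outcome-level mode collapse in reinforcement learning and how to fix it with inverse probability scaling. arXiv:2601.21669.
- A. T. Suresh, A. Thangaraj and A. N. K. Khandavally (2024). Rate of model collapse in recursive training. arXiv:2412.17646.

## Appendix A Mathematical Foundations

**Conventions.** A solution of (1) restarted at a stopping time is again a solution. Our estimates are uniform over solutions, so they apply conditionally after stopping times. Itô's formula is applied after localizing away from the singularities of the test function. The test functions are bounded on the regions used, so the localization can be removed. The *variance rate* of a semimartingale is the time derivative of its quadratic variation. Constants $C$ do not depend on $\gamma$.

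We use two standard facts.

- **Minima.** By Tanaka's formula, a minimum of finitely many continuous semimartingales satisfies $d\min_iX_i=\sum_i\mathbf 1\{i=i_t\}\,dX_i-dY$. Here $i_t$ is the first minimizing index and $Y$ is continuous and nondecreasing.
- **Tracking.** Suppose the score is a locally Lipschitz function of $p$ in the relative interior of a face. By Grönwall's inequality, solutions converge in probability to the flow on bounded time intervals as $\sup_t\gamma_t\to0$, uniformly over compact sets of initial points there. The flow stays in the relative interior because
$$\tfrac d{dt}\log(p_i/p_j)=\phi_i-\phi_j-\varepsilon\log(p_i/p_j).\tag{3}$$

### A.1 Basic Identities

**Lemma A.1.** *Every solution of (1) has the following properties.*

*(a) A coordinate that reaches zero stays there.*

*(b) While $x=p_i\in(0,1)$, it has variance rate $\gamma_tx(1-x)$ and drift $x(1-x)\mu_i$, where*

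$$\mu_i=\phi_i-\langle r,\phi\rangle+\varepsilon\log\frac{1-x}{x}-\varepsilon H[r],\qquad r=\Big(\frac{p_j}{1-x}\Big)_{j\ne i}.$$

*In particular, $\mu_i\le D+\varepsilon\log(1/x)$ if the alive scores have range at most $D$.*

*(c) Let $a$ be supported on alive traces, with $\sum a_i=0$. Then $z=\sum a_i\log p_i$ has drift $\langle a,\phi\rangle-\varepsilon z-\frac{\gamma_t}2\sum a_i/p_i$ and variance rate $\gamma_t\sum a_i^2/p_i$.*

*(d) While $\rho>0$, the conditional policy $q=(p_i/\rho)_{i\in\mathcal C}$ solves (1) on $\mathcal C$, with the same scores and $\varepsilon$, and with noise level $\gamma_t/\rho$.*

*Proof.* (a) The drift of $p_i$ is at most $g(p_i)$, where $g(x)=x(C+\varepsilon\log(1/x))$ is concave. Restart when $p_i$ reaches zero. By Jensen's inequality, $y(t)=\mathbb Ep_i(t)$ satisfies $y'\le g(y)$, and $y(0)=0$. Since $\int_{0+}dx/g(x)=\infty$, we get $y\equiv0$.

(b) Substitute $H[p]=-x\log x-(1-x)\log(1-x)+(1-x)H[r]$ into (1).

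(c) Apply Itô's formula with $d\langle p_i,p_j\rangle=\gamma_t(\delta_{ij}p_i-p_ip_j)dt$.

(d) For $i\in\mathcal C$ we have $d\langle p_i,\rho\rangle=\gamma_tp_i(1-\rho)dt$ and $d\langle\rho\rangle=\gamma_t\rho(1-\rho)dt$. The two second-order terms in $d(p_i/\rho)$ therefore cancel. The remaining terms $dp_i/\rho-p_i\,d\rho/\rho^2$ give the stated equation. ∎

### A.2 Time Spent at Small Mass

**Lemma A.2.** *Let $x_t\in[0,1]$ be absorbed at zero. Suppose $dx=x(1-x)\mu_t\,dt+dX-dY$, where $X$ is a continuous local martingale with variance rate at least $\gamma x(1-x)$ and $Y$ is continuous and nondecreasing. Let $0<a<1$, and let $g\ge0$ be continuous on $(0,a]$ with $I=\int_0^ag<\infty$. If $\mu_t\le g(x_t)$ whenever $t<\sigma$ and $0<x_t<a$, then*

$$\mathbb E\int_0^\sigma\mathbf 1\{0<x_t<a\}\,dt\le\frac2\gamma e^{2I/\gamma}\int_0^a\frac{y\wedge x_0}{y(1-y)}\,dy.$$

*For $a\le1/2$, the right side is at most $(4a/\gamma)e^{2I/\gamma}$.*

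*Proof.* Define $f$ by $f(0)=0$, $f'=0$ on $[a,1]$, and

$$f'(x)=\frac2\gamma\int_x^a\exp\Big(\frac2\gamma\int_x^yg\Big)\frac{dy}{y(1-y)}\qquad(0<x<a).$$

Then $f$ is bounded, nondecreasing and concave. Its derivative is locally Lipschitz on $(0,1]$, so Itô's formula applies. On $(0,a)$ we have $x(1-x)(gf'+\frac\gamma2f'')=-1$.

Hence $f(x_t)+\int_0^t\mathbf 1\{0<x_s<a\}ds$, stopped at $\sigma$, is a nonnegative supermartingale. The expectation in the lemma is thus at most $f(x_0)$. Bound the exponential by $e^{2I/\gamma}$ and exchange the order of integration. ∎

### A.3 Time to the Next Extinction

Suppose $n=m+1\ge2$ traces are alive, and let $\tau$ be the time of the next extinction. We compare each trace with the geometric mean of the other alive traces:

$$z_i=\log p_i-\frac1m\sum_{j\ne i}\log p_j.$$

The $z_i$ are ordered like the $p_i$, and they sum to zero. By Lemma A.1(c), the drift of $z_i$ is

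$$\frac1m\sum_{j\ne i}(\phi_i-\phi_j)-\varepsilon z_i+\frac{\gamma_t}{2m}\sum_{j\ne i}\Big(\frac1{p_j}-\frac1{p_i}\Big).\tag{4}$$

Set $\xi(z)=e^z/(m+e^z)$. Then $\xi(0)=1/n$, and

$$\int_0^{1/n}\log\frac{1-x}{mx}\,dx=\int_{-\infty}^0(-z)\xi'(z)\,dz=\int_{-\infty}^0\xi(z)\,dz=\log\frac nm.\tag{5}$$

**Lemma A.3.** *Let $E$ be a nonempty set of alive traces, $Z=\min_{i\in E}z_i$ and $z_+\ge0$. Let $g\ge0$ be continuous, with $I=\int_{-\infty}^{z_+}g\,\xi'<\infty$. Suppose that before $\tau\wedge\sigma$:*

- *the alive scores have range at most $D$, and $\gamma_t\ge\gamma$;*
- *$Z\le z_+$, and the drift (4) at a minimizing index is at most $g(Z)$.*

*Then*

$$\mathbb E[\tau\wedge\sigma]\le\frac2\gamma\Big((z_++4R)\,\xi(z_+)\,e^{2I/\gamma}+1\Big).$$

*Proof.* **Variance.** Let $\bar p$ be the geometric mean of the alive masses other than $p_i$. The AM–GM inequality gives $1\ge p_i+m\bar p=\bar p\,(e^{z_i}+m)$, and also $\frac1m\sum_{j\ne i}1/p_j\ge1/\bar p$. The variance rate of $z_i$ is therefore

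$$\gamma_t\Big(\frac1{p_i}+\frac1{m^2}\sum_{j\ne i}\frac1{p_j}\Big)\ge\gamma\,(e^{z_i}+m)\Big(e^{-z_i}+\frac1m\Big)=\frac{\gamma}{\xi'(z_i)}.$$

**Reaching small mass.** For $z\le z_+$, define

$$f'(z)=\frac2\gamma\int_z^{z_+}\xi'(y)\exp\Big(\frac2\gamma\int_z^yg\,\xi'\Big)dy.$$

Then $0\le f'\le\frac2\gamma\xi(z_+)e^{2I/\gamma}$, $f''\le0$ and $gf'+\gamma f''/(2\xi')=-1$.

By the formula for minima, $f(Z_t)+t$ is a supermartingale until $\tau\wedge\sigma$ or the first time $Z\le-4R$, whichever is earlier. The expectation of this time is at most $f(z_+)-f(-4R)$. This gives the first term of the bound.

**Finishing.** Suppose $Z\le-4R$ occurs first, and restart there. Let $x$ be the smallest of the $n$ masses. Since $p_i\le e^{z_i}$, we have $x_0\le e^{-4R}$. Moreover $0<x\le1/2$ until $\tau$.

Apply Lemma A.2 with $a=2/3$ and the drift bound $D+\varepsilon\log(1/x)$, whose integral is at most $D+\varepsilon=\gamma(R-1)$. Using $y\wedge x_0\le\sqrt{yx_0}$, the expected remaining time is at most

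$$\frac6\gamma e^{2R-2}\int_0^1\sqrt{x_0/y}\,dy\le\frac{12e^{-2}}\gamma\le\frac2\gamma.\qquad∎$$

### A.4 A Survival Estimate

**Lemma A.4.** *Let $\gamma_t\equiv\gamma$, with scores bounded independently of $\gamma$. Fix a nonempty set $E$ of traces, numbers $0<u<v<1$, $u'>u$ and $\zeta>0$, and a continuous $g>0$ on $[u,v]$. Put $x=\min_{i\in E}p_i$ and assume $x_0\ge u'$. Suppose that before $\sigma$,*

$$\mu_i\ge g(p_i)\quad\text{for all }i\in E\text{ with }p_i\in[u,v]\text{ and }p_i\le x+\zeta.$$

*If $0<s<\int_u^vg$, then w.h.p. $x$ does not reach $u$ by time $\sigma\wedge e^{2s/\gamma}$.*

*Proof.* Choose $f\in C^2([u,\infty))$ with $f=0$ on $[v,\infty)$, $0<-f'<g$ on $[u,v)$ and $f(u)>s$. Choose $v'\in(u,v)$ with $f(v')<f(u)-s$. Let $V=\sum_{i\in E}e^{2f(p_i)/\gamma}$, stopped at $\sigma$ or when $x=u$. Its $i$th term has drift

$$e^{2f(p_i)/\gamma}p_i(1-p_i)\Big[\frac2\gamma f'(p_i)\big(\mu_i+f'(p_i)\big)+f''(p_i)\Big].$$

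Note that $\mu_i$ is bounded while $p_i\in[u,v]$.

Suppose $x\le v'$. By compactness there are $c_1,c_2>0$ for which the drifts, divided by $e^{2f(x)/\gamma}$, have the following upper bounds:

- $C-c_1/\gamma$ for a minimizing index;
- $C$ for an index with $p_i\le x+\zeta$;
- $(C/\gamma)e^{-2c_2/\gamma}$ for any other index, because $f(x)-f(x+\zeta)\ge c_2$ on $[u,v']$.

The total drift is thus nonpositive for small $\gamma$.

If $x>v'$, the total drift is at most $(C/\gamma)e^{2f(v')/\gamma}$. By optional stopping, the probability of reaching $u$ in the given time is at most

$$e^{-2f(u)/\gamma}\Big(|E|\,e^{2f(u')/\gamma}+\frac C\gamma e^{2(s+f(v'))/\gamma}\Big)\to0.\qquad∎$$

## Appendix B The Universal Bound

### B.1 Proof of Theorem 4.1(i)

**Reduction.** Stop also at the first time $\rho\le1/j$. Until then, Lemma A.1(d) shows that the conditional policy solves (1) with a bounded noise level that is at least $\gamma$. As $j\to\infty$, these stopping times increase to the first zero of $\rho$, which is at least $T_k$. By monotone convergence, it suffices to treat the case where $\mathcal C$ contains all traces. All times below are truncated at $\sigma$.

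**From any number of traces down to $64R^2$.** Suppose at most $n$ traces are alive, where $n\ge64R^2$ is real. Put $a=4/n$. Then

$$\frac2\gamma\int_0^a\Big(D+\varepsilon\log\frac1y\Big)dy\le2R\,a\Big(1+\log\frac1a\Big)\le4R\sqrt a\le1.$$

By Lemma A.2, the expected times that the alive coordinates spend in $(0,a)$ sum to at most $n\cdot4ae/\gamma=16e/\gamma$.

At most $n/4$ coordinates can have mass at least $a$. So while $N_t>n/2$, at least $n/4$ coordinates lie in $(0,a)$. The expected time until $N_t\le n/2$ is therefore at most $64e/(\gamma n)$.

Summing over $n=2^j\cdot64R^2$, $j\ge1$, the expected time until $N_t\le64R^2$ is at most $e/(\gamma R^2)\le3/\gamma$.

**The remaining extinctions.** Suppose exactly $n$ traces are alive, with $k<n\le64R^2$, and let $E$ be the set of all of them. Then $Z\le0$, and a minimizing index is a lightest trace. For that index, the first term of (4) is at most $\omega$ and the last term is nonpositive.

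Lemma A.3 thus applies with $z_+=0$ and $g(z)=\omega-\varepsilon z$ on $(-\infty,0]$. By (5), $I=b_{n-1}^\star\le b_k^\star$. The expected time spent with exactly $n$ alive traces is at most

$$\frac{8R}{\gamma n}e^{2b_k^\star/\gamma}+\frac2\gamma.$$

Since $N_t$ is nonincreasing, we can add these bounds:

$$\mathbb E[T_k\wedge\sigma]\le\frac{3+8R\log(64R^2)+128R^2}{\gamma}\,e^{2b_k^\star/\gamma}.$$

For $R\ge1$ we have $\log(64R^2)\le5R$, so the numerator is at most $200R^2$. ∎

### B.2 Proof of Theorem 4.1(ii)

Let $A$ consist of $n=k+1$ traces, and let $\zeta>0$ be small. Choose a smooth concave $\Psi$ with $\Psi(0)=0$, $\Psi'=\omega$ on $[0,1/n]$ and $\Psi'=0$ on $[1/n+\zeta,1]$. The score $\phi_i=\Psi'(p_i)$ satisfies (2) with $D=\omega$, and it comes from a concave objective.

By symmetry, the maximizer on each face is uniform. Therefore

$$b(A)=\varepsilon\log\frac nk+n\Psi\Big(\frac1n\Big)-k\Psi\Big(\frac1k\Big)\ge\varepsilon\log\frac nk+\omega-k\omega\Big(\frac1n+\zeta\Big)=b_k^\star-k\omega\zeta.$$

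Choose $\zeta$ with $k\omega\zeta<\delta$ and apply Proposition C.1 below. ∎

## Appendix C Concave Objectives

### C.1 Preliminaries

The function $J$ is strictly concave, and entropy has infinite inward slope at the boundary. Each face $\Delta_A$ therefore has a unique maximizer $p^A$, which lies in its relative interior. Consequently $J_A$ increases strictly with $A$, and $b(A)>0$.

Fix $A$ with $|A|\ge2$. Write $b=b(A)$, and on $\Delta_A$ define

$$G=J_A-J,\qquad\Gamma=\sum_ip_i\big(\partial_iJ-\langle p,\nabla J\rangle\big)^2.$$

Let $\mathcal O$ be the set of points $p^{A\setminus\{i\}}$ with $J_{A\setminus\{i\}}=J_A-b$. On the boundary of $\Delta_A$ we have $G\ge b$, with equality exactly on $\mathcal O$.

Since $x\log^2x\to0$ as $x\to0$, the function $\Gamma$ extends continuously to $\Delta_A$. It vanishes exactly when the partial derivatives of $J$ agree on the support of $p$. Its zeros are thus the finitely many points $p^{A'}$ with $\emptyset\ne A'\subseteq A$.

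Along the flow, $\dot G=-\Gamma$. By (3) and $\varepsilon>0$, flow lines from a compact interior set stay in a compact convex interior set. There $\Gamma$ vanishes only at $p^A$, so they converge to $p^A$ uniformly.

Let $\tau$ be the first extinction time in $A$. Before $\tau$, $G$ has drift $-\Gamma+O(\gamma)$ and variance rate $\gamma\Gamma$. The $O(\gamma)$ term is uniform on $\Delta_A$: the entropy contributes $\gamma\varepsilon(|A|-1)/2$, and $x\Psi''(x)$ is bounded. Hence, for $0<\theta<1$,

$$\text{drift of }e^{2\theta G/\gamma}\ \le\ e^{2\theta G/\gamma}\Big(C-\frac{2\theta(1-\theta)}\gamma\Gamma\Big).\tag{6}$$

We also use the uniform lower bound of Freidlin and Wentzell (2012, Chapter 5, §3). Consider a diffusion with bounded Lipschitz coefficients, drift $F$ and covariance $\gamma\Sigma$, where $\Sigma$ is uniformly positive definite. A path $\chi$ on a fixed time interval has action

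$$\mathcal S(\chi)=\frac12\int(\dot\chi-F(\chi))^\top\Sigma(\chi)^{-1}(\dot\chi-F(\chi))\,dt.$$

Fix a tube radius and $\delta>0$. For small $\gamma$, the diffusion started at $\chi(0)$ stays in the tube around $\chi$ with probability at least $e^{-(\mathcal S(\chi)+\delta)/\gamma}$. This holds uniformly over initial points and over paths of bounded action.

By localization, the bound applies to (1) on compact interior subsets of $\Delta_A$. There $\Sigma^{-1}$ is the form $\sum_iu_i^2/p_i$ on tangent vectors $u$, and $F^\top\Sigma^{-1}F=\Gamma$.

### C.2 Exit From One Face

**Proposition C.1.** *As $\gamma\to0$, we have $\frac\gamma2\log\tau\to b$ and $\operatorname{dist}(p(\tau),\mathcal O)\to0$ in probability. Both limits are uniform over initial points in a compact subset of the relative interior of $\Delta_A$.*

*Proof.* **Step 1: the boundary layer.** Fix $\delta>0$, and let $D$ bound the range of the scores. Choose $0<a<1/|A|$ with $\int_0^a(D+\varepsilon\log(1/y))dy<\delta$. Let $L$ be the total time spent in the layer $\{0<\min_{i\in A}p_i<a\}$. By Lemma A.2, for small $\gamma$ and every initial point,

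$$\mathbb EL\le e^{2\delta/\gamma}.\tag{7}$$

**Step 2: the upper bound.** Choose $y$ on the open segment from $p^A$ to a point of $\mathcal O$, with $\min_{i\in A}y_i<a/2$. Convexity gives $G(y)\le b$. From any point with $\min_{i\in A}p_i\ge a$, build a path in three parts:

1. follow the flow for time $t_1$;
2. move linearly, in unit time, to the time-$t_1$ image of $y$ under the flow;
3. follow the flow backwards to $y$.

The first part has zero action. For large $t_1$, the second has action at most $\delta$, since both its endpoints are uniformly close to $p^A$. The third has action $2\int\Gamma\,dt\le2G(y)\le2b$.

So with probability at least $e^{-2(b+\delta)/\gamma}$, the diffusion is in the layer $2t_1+1$ time units later. Apply this conditionally at each time $t$ and integrate over $t$. Since $\tau-L$ is the time spent in $\{\min_{i\in A}p_i\ge a\}$, we obtain $e^{-2(b+\delta)/\gamma}\,\mathbb E[\tau-L]\le\mathbb EL$.

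Combine this with (7). As $\delta$ was arbitrary, for every $\delta>0$ and all small $\gamma$,

$$\mathbb E\tau\le e^{2(b+\delta)/\gamma},\tag{8}$$

uniformly in the initial point. Markov's inequality gives the upper bound on $\tau$.

**Step 3: the lower bound.** By tracking, w.h.p. at some fixed time no trace has died and $G<\delta$. Restart there, and let $\sigma_\ell$ be the first time $G=\ell$.

If $\delta<\ell<b$, then $\sigma_\ell<\tau$, and $\Gamma$ is bounded away from zero on $\{\delta\le G\le\ell\}$. For small $\gamma$, the drift (6) is nonpositive on that set. It is at most $Ce^{2\delta/\gamma}$ on $\{G<\delta\}$. Hence

$$\mathbb P(\sigma_\ell\le t)\le(1+Ct)\,e^{2(\delta-\theta\ell)/\gamma}.$$

Given $0<s<b$, choose the parameters so that $\theta\ell-\delta>s$. Then $\tau>e^{2s/\gamma}$ w.h.p.

**Step 4: the exit point.** Let $\ell=b+\zeta$, with $\zeta>0$ so small that the only zeros of $\Gamma$ in $\{G\le\ell\}$ are $p^A$ and the points of $\mathcal O$. Choose $\theta$ and $\delta$ with $\theta\ell>b+2\delta$. Take $a$ from Step 1, and restart as in Step 3.

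The compact set

$$\{\delta\le G\le\ell\}\setminus\{G<b+\delta,\ \min_{i\in A}p_i<a\}$$

contains no zero of $\Gamma$. The drift (6) is nonpositive there for small $\gamma$. Bounding it on the two remaining regions, and using (7) and (8), we get

$$e^{2\theta\ell/\gamma}\,\mathbb P(\sigma_\ell\le\tau)\le e^{2\delta/\gamma}(1+C\,\mathbb E\tau)+Ce^{2(b+\delta)/\gamma}\,\mathbb EL\le C'e^{2(b+2\delta)/\gamma}.$$

Thus $G(p(\tau))<b+\zeta$ w.h.p. By compactness, the boundary points with $G<b+\zeta$ lie in any prescribed neighborhood of $\mathcal O$ once $\zeta$ is small. ∎

### C.3 Proof of Theorem 5.1

Each point $p^{A\setminus\{i\}}\in\mathcal O$ gives positive mass to every trace of $A\setminus\{i\}$. By Proposition C.1, w.h.p. exactly one trace dies at $\tau$, and it is a cheapest deletion. Moreover, $p(\tau)$ lies in a fixed compact subset of the relative interior of the new face. Apply the proposition $S-1$ times. ∎

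## Appendix D GRPO and DPO

### D.1 Incorrect Traces Die First

Both scores have three properties among the alive traces:

- a lightest correct trace has the highest score;
- a lightest incorrect trace has the lowest score;
- every correct score exceeds every incorrect score by at least a constant $g_0>0$, equal to $\min h$ for GRPO and $2\psi(1)$ for DPO.

**Lemma D.1.** *Let $\varepsilon>0$. Suppose $n=m+1>M$ traces are alive and every correct trace has mass at least $u'>0$. There are $u>0$ and $s<\varepsilon\log(n/m)$, independent of $\gamma$, such that w.h.p. the next extinction time satisfies $\tau<e^{2s/\gamma}$ and all correct masses exceed $u$ on $[0,\tau]$.*

*Proof.* Put $\kappa=g_0/(2S)$ and $I=\int_{\mathbb R}(-\kappa-\varepsilon z)_+\,\xi'(z)dz$. By (5), $I<\varepsilon\log(n/m)$. Choose $s$ strictly between these two numbers.

By (5) again, we can choose $0<u<v<1/n$ with $u<u'$, and $0<\theta<1$, such that

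$$g(x)=\theta\varepsilon\log\frac{1-x}{mx}\qquad\text{satisfies}\qquad\int_u^vg>s.$$

Let $\sigma$ be the first time a correct mass equals $u$.

*Correct traces survive.* A correct trace whose mass is within $\zeta$ of the lightest correct mass has a score within $o(1)$ of the highest, uniformly as $\zeta\to0$. This is immediate for GRPO, and follows for DPO from the uniform continuity of $\psi$. Also $H[r]\le\log m$. For small $\zeta$, Lemma A.1(b) therefore gives $\mu_i\ge g(p_i)$ for such a trace whenever $p_i\in[u,v]$. Lemma A.4, with $E=\mathcal C$, yields

$$\mathbb P\big(\sigma\le\tau\wedge e^{2s/\gamma}\big)\to0.\tag{9}$$

*Some trace dies sooner.* Let $E$ be the set of alive incorrect traces, and let $i$ be a lightest one. Before $\tau\wedge\sigma$, every other alive trace has mass at least $p_i$ or at least $u$. Hence $z_i\le\log(1/u)$, and the drift (4) is at most $-2\kappa-\varepsilon z_i+\gamma/(2u)$.

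For $\gamma\le2u\kappa$, Lemma A.3 applies with the drift bound $(-\kappa-\varepsilon z)_+$. It gives $\mathbb E[\tau\wedge\sigma]\le C\gamma^{-2}e^{2I/\gamma}$. So $\tau\wedge\sigma<e^{2s/\gamma}$ w.h.p. Together with (9), this gives $\tau<\sigma$ and $\tau<e^{2s/\gamma}$ w.h.p. ∎

### D.2 Proof of Theorem 4.2(ii) and (iii)

Apply Lemma D.1 at most $S-M$ times. W.h.p. the policy reaches a fixed compact subset of the relative interior of $\Delta_{\mathcal C}$ by time $S\exp\{\frac{2\varepsilon}\gamma\log(1+1/M)\}$.

On this face, GRPO is the concave objective with $P=0$. DPO is the concave objective with $P=\sum_i\Psi(p_i)$ and $\Psi'=\psi$; here $x\Psi''=-\nu\psi(1-\psi)$ is bounded. By symmetry, the maximum over a face with $n$ correct traces is

$$J_n=\varepsilon\log n+n\Psi(1/n),$$

where $\Psi=0$ for GRPO.

The function $y\mapsto y\Psi(1/y)$ has first derivative $\Psi(1/y)-\Psi'(1/y)/y\ge0$, strictly positive for DPO. Its second derivative is $\Psi''(1/y)/y^3\le0$. Thus $J_n-J_{n-1}$ decreases in $n$ and is at least $\varepsilon\log(n/(n-1))$.

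Now apply Proposition C.1 on successive faces. The time $T_k$ is a sum of at most $S$ stage durations. The last has exponent $J_{k+1}-J_k$, and every earlier one has a smaller exponent. Hence $\frac\gamma2\log T_k\to J_{k+1}-J_k$ in probability. ∎

## Appendix E STaR

We prove Theorem 4.2(i).

**The leader takes over.** Consider first the flow with $\varepsilon=0$. By (3), for a correct $i\ne w$,

$$\frac d{dt}\log\frac{p_w}{p_i}=\frac{p_w}{\rho}\Big(1-\frac{p_i}{p_w}\Big).$$

So $w$ keeps its lead, and this derivative is at least $(1-p_i(0)/p_w(0))/M>0$. For an incorrect $i$, the derivative is $p_w/\rho\ge1/M$. Hence $p_w\to1$. By continuous dependence on $\varepsilon$, the flow reaches $p_w>3/4$ for all small $\varepsilon$.

We have $\phi_w\ge p_w$, and every other score is at most $1-p_w$. For $p_w\in[3/4,1-\varepsilon^2/2]$ and small $\varepsilon$, Lemma A.1(b) gives

$$\mu_w\ge\tfrac12-\varepsilon\log(2S/\varepsilon^2)\ge\tfrac14.\tag{10}$$

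So the flow satisfies $p_w\ge1-\varepsilon^2/2$ at some finite time. By tracking, at that time w.h.p. the diffusion has $p_w\ge1-2\varepsilon^2/3$, and all its masses exceed a positive constant independent of $\gamma$. Restart there.

**The leader persists.** Let $\sigma$ be the first time $p_w=1-\varepsilon^2$. Apply Lemma A.4 to $E=\{w\}$ on the interval $[1-\varepsilon^2,1-\varepsilon^2/2]$, with $g=1/4$ by (10). Since $\int g=\varepsilon^2/8$, w.h.p.

$$\sigma>e^{2\varepsilon^2/(9\gamma)}.\tag{11}$$

**The other traces die.** Let $i\ne w$ be alive, and let $\varepsilon$ be small. Before $\sigma$, in the notation of Lemma A.1(b),

$$p_i\le\varepsilon^2,\qquad0\le\phi_i\le\varepsilon^2,\qquad1-2\varepsilon^2\le\langle r,\phi\rangle\le1,\qquad H[r]\le\varepsilon.$$

The last bound holds because $r_w\ge1-\varepsilon^2$ implies $H[r]=O(\varepsilon^2\log(S/\varepsilon))$. It follows that $|\mu_i-\varepsilon\log(1/p_i)+1|\le3\varepsilon^2$. With $x_\pm=e^{-1/\varepsilon\pm3\varepsilon}$, this reads

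$$\varepsilon\log(x_-/p_i)\le\mu_i\le\varepsilon\log(x_+/p_i).$$

Note that $\int_0^{x_\pm}\varepsilon\log(x_\pm/x)\,dx=\varepsilon x_\pm$. Put $s_\pm=\varepsilon e^{-1/\varepsilon\pm4\varepsilon}$. For small $\varepsilon$,

$$s_-<\varepsilon x_-<\varepsilon x_+<s_+<\varepsilon^2/9.$$

Let $\tau_i$ be the extinction time of trace $i$. Lemma A.2, with $a=1/2$ and $g(x)=\varepsilon(\log(x_+/x))_+$, gives $\mathbb E[\tau_i\wedge\sigma]\le(2/\gamma)e^{2\varepsilon x_+/\gamma}$. By Markov's inequality and (11), $\tau_i\le\frac12e^{2s_+/\gamma}$ w.h.p.

For the lower bound, apply Lemma A.4 to $E=\{i\}$ and $g(x)=\varepsilon\log(x_-/x)$. Take $u$ small and $v<x_-$ close to $x_-$, so that $\int_u^vg>s_-$. With (11), this gives $\tau_i\ge e^{2s_-/\gamma}$ w.h.p.

The restart time does not depend on $\gamma$. So w.h.p. every trace other than $w$ dies between times $e^{2s_-/\gamma}$ and $e^{2s_+/\gamma}$, which proves the claim. ∎

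## Appendix F Decreasing Noise

**Proof of Theorem 6.1(i).** On $[0,t]$ the noise level is at least $\gamma_t$. Theorem 4.1(i), with $\sigma=t$, gives for large $t$

$$t\,\mathbb P(T_k>t)\le\mathbb E[T_k\wedge t]\le C\log^3(t+t_0)\,(t+t_0)^{2b_k^\star/c}.$$

Since $2b_k^\star/c<1$, we get $\mathbb P(T_k>t)\to0$. ∎

**Proof of Theorem 6.1(ii).** Use the notation of Appendix C. Choose $0<\delta<\ell<b(A)$ and $0<\theta<1$ such that $\alpha=2\theta(\ell-\delta)/c>1$.

By tracking, there is a fixed time $t_1$ at which no trace of $A$ has died and $G<\delta$, with probability tending to one as $t_0\to\infty$. From $t_1$ until $G$ first equals $\ell$, consider

$$V_t=\exp\{2\theta(G(p(t))-\ell)/\gamma_t\}.$$

Its explicit time derivative is nonpositive, because $G\le\ell$ and $1/\gamma_t$ increases. By (6), for large $t_0$ its drift is nonpositive on $\{\delta\le G\le\ell\}$ and at most $C(t+t_0)^{-\alpha}$ on $\{G<\delta\}$.

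Since $V=1$ when $G=\ell$, the probability of ever reaching that level is at most

$$t_0^{-\alpha}+C\int_0^\infty(t+t_0)^{-\alpha}dt,$$

which tends to zero as $t_0\to\infty$. An extinction requires $G\ge b(A)>\ell$, so the claim follows. ∎
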